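\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathds 1}
\newcommand{\cone}{\mathfrak L^{\rm geo}_{k,r}}
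\newcommand{\sd}{\mathbin{\triangle}}

\title{Learning Local Fermionic Lindbladians\\ by Averaging over Even Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Even probes see only part of the action of a fermionic Lindbladian. M\"obus, Stilck Fran\c{c}a, and Rouz\'e proved that they nevertheless suffice to learn a finite-range generator of strength $\bar\alpha$ on $m$ modes to entrywise error $\eps$, with failure probability $\delta$, from $\widetilde{\cO}(\bar\alpha^2\eps^{-2}\log(m/\delta))$ samples and no external modes. A further factor $m^2$ gives a valid generator with diamond-norm error $\eps$. We give a short, self-contained proof under the same hypotheses. Each coefficient is probed with a random even Majorana monomial on a small window around its support. The only additional terms that superselection lets through this average act on all the other modes of the window, and locality forbids them. This observation replaces parity dressing, signed Fierz inversion, and marker calibration. Explicit difference weights and Hoeffding's inequality complete the proof. The argument also applies without separated markers on every connected bounded-degree graph with more than $2k$ modes, where $k$ is the locality.
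\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation and related work}

An experiment on fermions can prepare and measure only operators that commute with total parity. The generator to be learned may still contain odd jumps. In the dissipative Fermi--Hubbard model, for example, hopping and onsite repulsion are accompanied by loss and injection of single particles. Learning protocols for qubits probe a complete local operator basis, and half of the corresponding fermionic basis is unavailable.

For qubits, short-time derivatives of local responses can be estimated by polynomial interpolation and parallel sampling \cite{SF24}. General local Lindbladians are recovered by Fierz or Fourier inversion on small regions, followed by removal of the contributions of larger supports \cite{Arad,LTW,MBSR}. For fermions, the odd block of a channel becomes observable after an ancillary mode is added \cite{ZHL}.

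M\"obus, Stilck Fran\c{c}a, and Rouz\'e \cite[Theorem~6.5]{MSR} showed that finite-range fermionic generators can be learned with no ancillary mode. Their proof, the only one we know, first attaches odd probes to an idle external marker and derives a signed Fierz inversion and its local version. It then simulates that marker by a mode of the system. This mode evolves, so its contribution is expressed through a parity-twisted generator, measured with a triplet of markers, and subtracted. Process shadows with random pairings, median-of-means estimation, and robust polynomial regression supply the data.

We show that the marker dynamics need not be measured. If the markers are treated like the other modes and all even monomials are averaged over, their contribution cancels. One character sum, Lemma~\ref{lem:average}, then takes the place of Sections~4.1--4.3, 5.3, and~5.4 of \cite{MSR}. The average can be sampled by a variable of modulus one, which makes shadows and medians unnecessary, and an explicit formula replaces the regression.

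Several ingredients are borrowed. Our average is the even-Majorana analogue of the local Fourier coefficients of Lewis, Tang, and Wright \cite{LTW}, and the estimation of single process-matrix entries by averaging over inputs appears already in \cite{BPP}. Triangular inversion and the support-growth bound on derivatives are used in \cite{Arad,MBSR,MSR}. We keep from \cite{MSR} the splitting of even monomials into pairs, the coloring of blocks, and the final consistency fit. Our difference weights are rescaled classical central-difference coefficients, as used for instance in \cite{GAW}. The new step is to enlarge the averaging region until locality removes the ambiguity caused by superselection. We use no result of these papers without proof.

\subsection{The ambiguity left by parity superselection}

Let $\Gamma_A,\Gamma_B$ be Majorana monomials on a mode set $S$, and let $\Pi_W$ be the parity of a larger set $W$. Even operators on $W$ commute with $\Pi_W$, so they cannot distinguish
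\begin{equation*}
X\longmapsto\Gamma_AX\Gamma_B
\qquad\text{from}\qquad
X\longmapsto(\Gamma_A\Pi_W)X(\Pi_W\Gamma_B).
\end{equation*}
Among terms inside $W$, this turns out to be the only ambiguity. The second map acts on every mode of $W\setminus S$. If these modes are too many or too far apart to belong to one interaction, it cannot occur in the generator.

\section{Main results}

\paragraph{Common assumptions and experimental access.}
The modes are the vertices of a known bounded-degree graph. The generator is a sum of parity-covariant Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) terms on sets of at most $k$ modes and diameter at most $r$, and a bound $\bar\alpha$ on their strength per mode is given. A sample consists of even preparations on single modes and pairs, one uncontrolled evolution of the whole system for time at most $(4k\bar\alpha)^{-1}$, and even measurements on single modes and pairs.

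\paragraph{Geometric learning without external modes.}
Theorem~\ref{thm:main} is \cite[Theorem~6.5]{MSR} with explicit logarithmic factors. Under the same marker assumption, and at fixed locality and geometry,
\begin{equation*}
N=\cO\!\left(\frac{\bar\alpha^2}{\eps^2}\log^5\!\Big(\frac{2\bar\alpha}{\eps}\Big)\log\frac m\delta\right)
\end{equation*}
samples determine every Hamiltonian and Kossakowski coefficient to within $\eps$, with probability at least $1-\delta$. Replacing $\eps$ by $\eps/m$ in this count gives a valid generator with diamond-norm error $\eps$.

\paragraph{Consequences and extensions.}
Corollary~\ref{cor:nomarkers} removes the marker assumption on connected graphs with $m\ge2k+1$, and this threshold cannot be lowered in general. Appendix~\ref{app:shift} replaces the semidefinite fit by a diagonal shift. Neither addition is used in the proof of the theorem.

\section{Preliminaries}

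\subsection{Majorana basis and parity}

Let $\gamma_1,\ldots,\gamma_{2m}$ be anticommuting Hermitian unitaries on the $2^m$-dimensional Fock space. Mode $j$ carries the labels $2j-1$ and $2j$, and $\cM(S)$ is the set of labels carried by a mode set $S$. For $A=\{a_1<\cdots<a_p\}\subseteq[2m]$, the monomial $\Gamma_A:=i^{p(p-1)/2}\gamma_{a_1}\cdots\gamma_{a_p}$ is a Hermitian unitary. The set $A$ is \emph{even} if $p$ is even, and even operators are linear combinations of the corresponding monomials. We write $\supp(A,B)$ for the set of modes carrying a label of $A\cup B$.

Put $\tau:=2^{-m}\tr$, and let $\sd$ denote symmetric difference. Anticommutation gives
\begin{equation}\label{eq:rules}
\Gamma_A\Gamma_B\in\{\pm1,\pm i\}\,\Gamma_{A\sd B},
\qquad
\tau(\Gamma_A)=\delta_{A,\varnothing},
\qquad
\Gamma_D\Gamma_E\Gamma_D=(-1)^{|D\cap E|}\Gamma_E\quad(D\text{ even}).
\end{equation}
In particular, an even operator commutes with all operators on other modes.

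\subsection{Local parity-covariant generators}

Fix integers $k\ge1$, $r\ge0$ and a graph $\mathsf G$ on $[m]$ of maximum degree $\Delta$. Let $\mathsf B_R(S)$ consist of the modes within distance $R$ of $S$. A mode set is \emph{admissible} if it has at most $k$ elements, any two of which are within distance $r$ in $\mathsf G$. Subsets of admissible sets are admissible.

\begin{definition}[Geometric GKSL cone]\label{def:cone}
The cone $\cone$ consists of the sums $\cL=\sum_e\cL_e$ over nonempty admissible sets $e$ of terms
\begin{equation}\label{eq:gksl}
\cL_e(\rho)=-i[H_e,\rho]+\sum_{\varnothing\ne A,B\subseteq\cM(e)}K^{(e)}_{A,B}\Big(\Gamma_A\rho\Gamma_B-\tfrac12\{\Gamma_B\Gamma_A,\rho\}\Big).
\end{equation}
Here $H_e$ is an even traceless Hermitian operator on $e$, and $K^{(e)}$ is positive semidefinite with $K^{(e)}_{A,B}=0$ whenever $|A|+|B|$ is odd. The \emph{strength} of the decomposition is $\max_u\sum_{e\ni u}\|\cL_e^\dagger\|_{2\to2}$.
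\end{definition}

Adjoints and induced norms refer to $\|X\|_2:=\tau(X^\dagger X)^{1/2}$. The norm of $\cL_e^\dagger$ is the same on the algebra of $e$ as on the full algebra: in a Jordan--Wigner representation that lists the modes of $e$ first, the full map is the local map tensored with the identity.

The \emph{canonical coefficients} $(h,G)$ are defined by $\sum_eH_e=\sum_Ah_A\Gamma_A$ and $G=\sum_eK^{(e)}$, where the blocks are padded with zeros. Let
\begin{equation*}
\cI:=\{(A,B):\ |A|+|B|\text{ is even and }\supp(A,B)\text{ is nonempty and admissible}\}.
\end{equation*}
Multiplying out \eqref{eq:gksl} gives
\begin{equation}\label{eq:chi}
\cL(X)=\chi_{\varnothing,\varnothing}X+\sum_{(A,B)\in\cI}\chi_{A,B}\,\Gamma_AX\Gamma_B.
\end{equation}
The anticommutators add the same amount to $\chi_{A,\varnothing}$ and to $\chi_{\varnothing,A}$. Hence
\begin{equation}\label{eq:extract}
G_{A,B}=\chi_{A,B},
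\qquad
h_A=\tfrac i2(\chi_{A,\varnothing}-\chi_{\varnothing,A})
\qquad(A,B\ne\varnothing)
\end{equation}
for indices in $\cI$, and all other canonical coefficients vanish. It is therefore enough to estimate the vector $\chi=(\chi_v)_{v\in\cI}$.

\subsection{Markers, windows, and experimental access}

The following hypotheses are those of \cite[Theorem~6.5]{MSR}.

\begin{assumption}[Markers]\label{ass:markers}
For each nonempty admissible $S$, the learner knows three modes in $\mathsf B_{4r+3}(S)$ whose distances from $S$ and from one another exceed $r$. The \emph{window} $W(S)$ is the union of $S$ with these modes.
\end{assumption}

\begin{assumption}[Pair-block access]\label{ass:access}
A window may be split in any way into two-mode blocks, with one single-mode block if its size is odd. For any even monomial $Q\ne\Id$ on a block, one can prepare the states proportional to $\Id\pm Q$ and measure $Q$. Preparation and measurement may use different splittings. A sample prepares a fresh system in this way on disjoint windows, with unused modes maximally mixed, applies $e^{t\cL}$, and measures on these windows. Outcomes follow the Born rule, independently for different samples.
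\end{assumption}

We use only two properties of the windows:
\begin{enumerate}
\item[(W1)] $S\subseteq W(S)\subseteq\mathsf B_R(S)$ and $|W(S)|\le4k$, with $R$ depending only on $k$ and $r$.
\item[(W2)] $W(S)\setminus S$ is not admissible.
\end{enumerate}
Assumption~\ref{ass:markers} implies both, since $k+3\le4k$ and two markers are more than $r$ apart.

For $v=(A,B)\in\cI$, write $S_v:=\supp(A,B)$ and $W_v:=W(S_v)$. If $u\in W_v$, then $S_v\subseteq\mathsf B_{R+r}(\{u\})$. Consequently,
\begin{equation}\label{eq:n}
n:=\max_{u\in[m]}\#\{v\in\cI:u\in W_v\}=\cO_{k,r,\Delta}(1),
\qquad
|\cI|\le nm.
\end{equation}

\section{Even averaging and local inversion}

To each $v=(A,B)\in\cI$ we attach one curve,
\begin{equation}\label{eq:curve}
g_v(t):=\E_D\,\tau\big(\Gamma_B\Gamma_D\Gamma_A\,e^{t\cL}(\Gamma_D)\big),
\end{equation}
where $D$ is a uniformly random even subset of $\cM(W_v)$. Its initial slope $y_v:=g_v'(0)$ equals $\chi_v$ up to coefficients of strictly larger support.

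\begin{lemma}[Even averaging]\label{lem:average}
We have $g_v(0)=0$ for all $v\in\cI$, and
\begin{equation*}
y=(I+\mathsf U)\chi
\end{equation*}
for an explicit matrix $\mathsf U$ that does not depend on $\cL$. Its entries have modulus at most one, and $\mathsf U_{v,v'}=0$ unless $S_v\subsetneq S_{v'}$.
\end{lemma}

\begin{proof}
Fix $v=(A,B)$ and put $\Omega:=\cM(W_v)$. Let $v'=(A',B')$ belong to $\cI$ or equal $(\varnothing,\varnothing)$, and put $E:=A\sd A'$. Since $\Gamma_A\Gamma_{A'}$ is a multiple of $\Gamma_E$, equations \eqref{eq:rules} and \eqref{eq:chi} show that $\chi_{v'}$ enters $y_v$ with the weight
\begin{equation}\label{eq:weight}
w_{v,v'}:=\E_D\,\tau(\Gamma_B\Gamma_D\Gamma_A\Gamma_{A'}\Gamma_D\Gamma_{B'})
=\E_D\big[(-1)^{|D\cap E|}\big]\;\tau(\Gamma_B\Gamma_A\Gamma_{A'}\Gamma_{B'}).
\end{equation}

The set $E$ cannot contain $\Omega$. Otherwise $A'$ would contain all labels of $W_v\setminus S_v$, and its support would be inadmissible by (W2). Choose $a\in\Omega\setminus E$. If there is also some $a'\in\Omega\cap E$, then $D\mapsto D\sd\{a,a'\}$ permutes the even subsets of $\Omega$ and reverses the sign $(-1)^{|D\cap E|}$, so the weight is zero. Moreover, the last trace in \eqref{eq:weight} vanishes unless $B\sd B'=E$. A nonzero weight thus requires
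\begin{equation*}
E\cap\Omega=\varnothing,\qquad A'=A\cup E,\qquad B'=B\cup E.
\end{equation*}
If $E=\varnothing$, then $v'=v$ and the weight is one. If $E\ne\varnothing$, then $S_{v'}\supsetneq S_v$ and the weight has modulus one. Neither case allows $v'=(\varnothing,\varnothing)$, whose weight is $g_v(0)$. Take $\mathsf U_{v,v'}:=w_{v,v'}-\delta_{v,v'}$.
\end{proof}

Supports have sizes between $1$ and $k$, so $\mathsf U^k=0$. Each row of $\mathsf U$ has at most $n$ nonzero entries, because the corresponding supports share a mode. Therefore
\begin{equation}\label{eq:inverse}
(I+\mathsf U)^{-1}=\sum_{j=0}^{k-1}(-\mathsf U)^j,
\qquad
\|(I+\mathsf U)^{-1}\|_{\infty\to\infty}\le\kappa:=kn^{k-1}.
\end{equation}

\section{Even short-time experiments}

It remains to measure the curves and to recover their slopes. Set $T:=(4k\bar\alpha)^{-1}$.

\subsection{Parallel sampling}

\begin{lemma}[Unit-modulus estimators]\label{lem:sample}
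Let $t\ge0$, and let $V\subseteq\cI$ be a set of indices with pairwise disjoint windows. One sample with evolution time $t$ yields, for every $v\in V$, a random variable $Z_v(t)$ with $|Z_v(t)|=1$ and $\E Z_v(t)=g_v(t)$.
\end{lemma}

\begin{proof}
We first split an even monomial on a window into blocks. The number of modes on which it has exactly one label is even. Pair these modes among themselves, and pair the others arbitrarily, leaving at most one over. Up to a known sign, the monomial is then a product of nonidentity even monomials $Q_b$ on distinct blocks $b$.

For each $v=(A,B)\in V$, draw $D_v$ as in \eqref{eq:curve}, and condition on these draws. Split every $\Gamma_{D_v}$ as above, assign independent uniform signs $s_b$ to all the factors, and prepare
\begin{equation*}
\rho=2^{-m}\prod_b(\Id+s_bQ_b).
\end{equation*}
Let $\sigma_v$ be the product of the signs $s_b$ in $W_v$ and the known sign of the splitting. When $\sigma_v\rho$ is expanded, just one term has nonzero mean, and $\E[\sigma_v\rho]=2^{-m}\Gamma_{D_v}$.

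Next write $\Gamma_B\Gamma_{D_v}\Gamma_A=\omega_v\Gamma_{C_v}$, where $|\omega_v|=1$ and $C_v=A\sd B\sd D_v$ is an even subset of $\cM(W_v)$. After the evolution, measure the block factors of all the $\Gamma_{C_v}$. They commute, so the signed product $o_v\in\{\pm1\}$ of the outcomes in $W_v$ has mean $\tr[\Gamma_{C_v}e^{t\cL}(\rho)]$ given $\rho$. Thus $Z_v(t):=\omega_v\sigma_vo_v$ has conditional mean $\omega_v\tau(\Gamma_{C_v}e^{t\cL}(\Gamma_{D_v}))$. Averaging over the draws gives $g_v(t)$.
\end{proof}

\subsection{Derivative recovery}

For an integer $\ell\ge1$ and $1\le j\le\ell$, define
\begin{equation}\label{eq:nodes}
t_j:=\frac{Tj^2}{4\ell^2},
\qquad
\lambda_j:=\prod_{\substack{1\le q\le\ell\\ q\ne j}}\frac{q^2}{q^2-j^2}
=2(-1)^{j-1}\binom{2\ell}{\ell+j}\Big/\binom{2\ell}{\ell}.
\end{equation}
The $\lambda_j$ are the Lagrange weights for extrapolation from the nodes $t_j$ to zero. The closed form follows from $\prod_{q\ne j}(q-j)=(-1)^{j-1}(j-1)!\,(\ell-j)!$ and $\prod_{q\ne j}(q+j)=(\ell+j)!/(2j\cdot j!)$.

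\begin{lemma}[Explicit slope formula]\label{lem:slope}
If $\cL$ has a decomposition of strength at most $\bar\alpha$, then for every $v\in\cI$,
\begin{equation*}
\Big|y_v-\sum_{j=1}^\ell\frac{\lambda_j}{t_j}\,g_v(t_j)\Big|\le\frac{2^{-\ell}}T,
\qquad
\sum_{j=1}^\ell\frac{|\lambda_j|}{t_j}\le\frac{14\ell^2}T.
\end{equation*}
\end{lemma}

\begin{proof}
The second bound holds because $|\lambda_j|\le2$ and $8\sum_jj^{-2}<14$.

For the first, we bound the Taylor coefficients of $g_v$. By \eqref{eq:gksl},
\begin{equation*}
\cL_e^\dagger(X)=i[H_e,X]+\sum_{A,B}K^{(e)}_{A,B}\Big(\Gamma_BX\Gamma_A-\tfrac12\{\Gamma_B\Gamma_A,X\}\Big).
\end{equation*}
If $X$ is an even operator on a mode set $F$, this is an even operator on $F\cup e$. It vanishes when $e\cap F=\varnothing$, since $X$ then commutes with all operators on $e$. Now let $\Gamma_C$ be an even monomial on $W_v$, and expand $(\cL^\dagger)^p(\Gamma_C)$ into sequences of local terms. After $q$ terms the support has at most $4k+qk\le4k(q+1)$ modes. The norms of the terms that can act next therefore sum to at most $4k(q+1)\bar\alpha=(q+1)/T$. It follows that $\|(\cL^\dagger)^p(\Gamma_C)\|_2\le p!\,T^{-p}$.

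The entire function $g_v$ is an average of phases times $\tau(\Gamma_Ce^{t\cL}(\Gamma_D))$, so Cauchy--Schwarz gives $|g_v^{(p)}(0)|\le p!\,T^{-p}$. Since $g_v(0)=0$, the function $\varphi(u):=g_v(Tu)/u$ is a power series with coefficients of modulus at most one, and $\varphi(0)=Ty_v$. Comparison with the geometric series gives $|\varphi^{(\ell)}|/\ell!\le(4/3)^{\ell+1}$ on $[0,1/4]$. This interval contains the nodes $u_j:=t_j/T$, and the Lagrange remainder formula yields
\begin{equation*}
\Big|\varphi(0)-\sum_j\lambda_j\varphi(u_j)\Big|
\le(4/3)^{\ell+1}\prod_ju_j
\le\tfrac43\,3^{-\ell}\le2^{-\ell}.
\end{equation*}
Here the formula is applied to $\operatorname{Re}(e^{i\theta}\varphi)$, with $\theta$ chosen to make the difference on the left real. Dividing by $T$ proves the claim.
\end{proof}

\section{Geometric learning without external modes}

\subsection{Learning guarantees}

\begin{theorem}[Geometric fermionic Lindbladian learning]\label{thm:main}
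Let $\cL\in\cone$ have a decomposition of strength at most $\bar\alpha$, and let $\delta\in(0,1)$. The learner knows $\mathsf G$, $k$, $r$, and $\bar\alpha>0$, and is told neither the decomposition nor which coefficients are nonzero. Under Assumptions~\ref{ass:markers} and~\ref{ass:access}, each of the following can be achieved with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For $0<\eps_\chi\le\bar\alpha$, all $h_A$ and $G_{A,B}$ are estimated to within $\eps_\chi$ from
\begin{equation*}
\cO_{k,r,\Delta}\!\left(\frac{\bar\alpha^2}{\eps_\chi^2}\log^5\!\Big(\frac{2\bar\alpha}{\eps_\chi}\Big)\log\frac m\delta\right)\ \text{samples}.
\end{equation*}
\item[(b)] For $0<\eps_\diamond\le m\bar\alpha$, a consistency fit returns $\widehat\cL\in\cone$ with $\|\widehat\cL-\cL\|_\diamond\le\eps_\diamond$ from
\begin{equation*}
\cO_{k,r,\Delta}\!\left(\frac{\bar\alpha^2m^2}{\eps_\diamond^2}\log^5\!\Big(\frac{2m\bar\alpha}{\eps_\diamond}\Big)\log\frac m\delta\right)\ \text{samples}.
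\end{equation*}
\end{enumerate}
The protocol is nonadaptive and acts on system modes only, through local even preparations and measurements. Every evolution is uncontrolled and lasts at most $(4k\bar\alpha)^{-1}$.
\end{theorem}

\begin{proof}
We first estimate the slopes to accuracy $\eta:=\eps_\chi/\kappa$. Put
\begin{equation*}
\ell:=\Big\lceil\log_2\frac2{T\eta}\Big\rceil,
\qquad
\beta:=\frac{14\ell^2}T,
\qquad
M:=\Big\lceil\frac{16\beta^2}{\eta^2}\log\frac{4nm}\delta\Big\rceil.
\end{equation*}
By (W1) and \eqref{eq:n}, each $W_v$ meets $W_{v'}$ for fewer than $4kn$ indices $v'\ne v$. Greedy coloring divides $\cI$ into at most $4kn$ classes with disjoint windows. A \emph{round} runs the experiment of Lemma~\ref{lem:sample} once for each class and each time $t_j\le T$. It uses at most $4kn\ell$ samples and gives, for every $v$,
\begin{equation*}
Y_v:=\sum_{j=1}^\ell\frac{\lambda_j}{t_j}Z_v(t_j).
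\end{equation*}
Lemma~\ref{lem:slope} shows that $|Y_v|\le\beta$ and $|\E Y_v-y_v|\le\eta/2$.

Let $\widetilde y_v$ be the average of $Y_v$ over $M$ independent rounds. Hoeffding's inequality \cite{Hoeffding} states that an average of $M$ independent variables in $[-\beta,\beta]$ differs from its mean by more than $s$ with probability at most $2e^{-Ms^2/(2\beta^2)}$. Apply it to real and imaginary parts with $s=\eta/\sqrt8$. A union bound gives $\|\widetilde y-y\|_\infty\le\eta$, except with probability $4nm\,e^{-M\eta^2/(16\beta^2)}\le\delta$.

On this event, $\widetilde\chi:=(I+\mathsf U)^{-1}\widetilde y$ satisfies $\|\widetilde\chi-\chi\|_\infty\le\eps_\chi$ by Lemma~\ref{lem:average} and \eqref{eq:inverse}. Read off $\widetilde h$ and $\widetilde G$ from \eqref{eq:extract}, keeping the real part of the former and the Hermitian part of the latter. Their entrywise errors are also at most $\eps_\chi$. We have used at most $4kn\ell M$ samples, which proves (a).

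For (b), apply (a) with $\eps_\chi:=\eps_\diamond/(4nm)$. Keep $\widetilde h$, and choose blocks $\widehat K^{(e)}$ as in Definition~\ref{def:cone} whose sum is entrywise within $\eps_\chi$ of $\widetilde G$. This is a semidefinite feasibility problem, and we take zero blocks if it has no solution. The resulting $\widehat\cL$ lies in $\cone$. On the event above the true blocks are a solution, so the canonical coefficients of $\widehat\cL$ and $\cL$ differ by at most $2\eps_\chi$. At most $|\cI|\le nm$ of them can be nonzero. Each multiplies a map of diamond norm at most two in \eqref{eq:gksl}, since the monomials are unitary. Hence $\|\widehat\cL-\cL\|_\diamond\le4nm\eps_\chi=\eps_\diamond$.
\end{proof}

\subsection{Learning without markers and the Fermi--Hubbard example}

A set can be inadmissible merely because of its size. Windows can therefore be built without any separation.

\begin{corollary}[Connected graphs]\label{cor:nomarkers}
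Let $\mathsf G$ be connected and $m\ge2k+1$. Form $W(S)$ by adding to $S$ the $k+1$ nearest other modes, breaking ties arbitrarily. With pair-block access on these windows, Theorem~\ref{thm:main} holds without Assumption~\ref{ass:markers}.
\end{corollary}

\begin{proof}
Connectedness gives $W(S)\subseteq\mathsf B_{k+1}(S)$, and $|W(S)|\le2k+1\le4k$. This is (W1). Property (W2) holds because $|W(S)\setminus S|>k$.
\end{proof}

\begin{example}[Dissipative Fermi--Hubbard models]
Place two spin modes at each site of a bounded-degree lattice. Join the two modes of a site, and join modes of equal spin at neighboring sites. Hopping, onsite interaction, loss, injection, dephasing, and pair loss then fit Definition~\ref{def:cone} with $k=2$ and $r=1$, as in \cite[Example~6.6]{MSR}. Corollary~\ref{cor:nomarkers} covers every connected lattice with at least three sites. This includes the three-site chain, where Assumption~\ref{ass:markers} fails for the two modes of the middle site.
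\end{example}

\begin{remark}[Necessity of (W2)]
If no set containing a nonempty admissible $S$ satisfies (W2), then the complement $S^c$ is admissible as well. Let $\Pi_S$ and $\Pi_{S^c}$ be the two local parities, whose product is the total parity. The generators
\begin{equation*}
\rho\longmapsto\Pi_S\rho\Pi_S-\rho
\qquad\text{and}\qquad
\rho\longmapsto\Pi_{S^c}\rho\Pi_{S^c}-\rho
\end{equation*}
belong to $\cone$, and their entries $G_{\cM(S),\cM(S)}$ are one and zero. They preserve the even operators and agree on them, so no even experiment on the system modes distinguishes them. In particular, Corollary~\ref{cor:nomarkers} fails for the complete graph with $m=2k$ and $r=1$.
\end{remark}

\section{Discussion}

In the geometric setting, superselection costs only a bounded enlargement of the region over which probes are averaged. After this enlargement, the slopes obey a triangular system of the same kind as for qubits. We have treated the geometric learning theorem of \cite{MSR}. Its lower bounds, its all-to-all protocol with ancillary modes, and its extensions to prediction and exponential tails are separate results that we have not reproved. Since Lemma~\ref{lem:average} remains true when admissibility restricts only the size of a set, it would be interesting to know whether the all-to-all sample bound of \cite[Theorem~7.2]{MSR} can be attained without ancillary modes.

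\appendix

\section{Physical reconstruction by a diagonal shift}\label{app:shift}

If only the coefficients of a valid generator are wanted, no semidefinite program has to be solved. We use the familiar splitting of a diagonally dominant matrix into positive semidefinite blocks of size at most two \cite{BCPT}.

\begin{proposition}[Diagonal shift]
Let $\widetilde h$ be real and $\widetilde G$ Hermitian, both supported on the indices allowed by $\cI$ and entrywise within $\eps$ of $h$ and $G$. Obtain $\widehat G$ by adding $n\eps$ to $\widetilde G_{A,A}$ for every $(A,A)\in\cI$. The generator $\widehat\cL$ with coefficients $(\widetilde h,\widehat G)$ belongs to $\cone$, and $\|\widehat\cL-\cL\|_\diamond\le2n(n+1)m\eps$.
\end{proposition}

\begin{proof}
Put $P:=\widehat G-G$. By \eqref{eq:n}, each row has at most $n$ positions in $\cI$. For $(A,A)\in\cI$ we thus have $P_{A,A}\ge(n-1)\eps\ge\sum_{B\ne A}|P_{A,B}|$, and all other rows vanish. Hence $P$ is a nonnegative diagonal matrix plus the positive semidefinite blocks
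\begin{equation*}
\begin{pmatrix}|P_{A,B}|&P_{A,B}\\ \overline{P_{A,B}}&|P_{A,B}|\end{pmatrix},
\end{equation*}
one for each unordered pair of distinct nonempty sets $A,B$ with $(A,B)\in\cI$. Each block and each diagonal entry has admissible support and respects parity. Adding them to the true blocks $K^{(e)}$ decomposes $\widehat G$ as Definition~\ref{def:cone} requires. Every coefficient error is at most $(n+1)\eps$, and the norm bound follows as in Theorem~\ref{thm:main}(b).
\end{proof}

With $\eps=\eps_\diamond/(2n(n+1)m)$, this gives a valid generator with the accuracy and sample bound of Theorem~\ref{thm:main}(b), on the same success event. Passing from the estimated slopes to this generator takes $\cO_{k,r,\Delta}(m)$ arithmetic operations.

\end{document}
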